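# Dynamic Pricing with Finite ReLU Networks: Minimax Regret in Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Pricing algorithms built on regression oracles guarantee $\tilde O(T^{2/3})$ regret when the purchase probability is a neural network. We determine when this rate can be improved for ReLU networks with $d\ge2$ features, $D$ hidden layers of width $W\ge7$, $P$ parameters, and a logistic or linear output. Assume that demand is nonincreasing or Lipschitz in the price and that the weights are bounded by a sufficiently large polynomial in $W+d$. We prove that the minimax regret is

$$\min\big\{T,\ T^{2/3}P^{1/3},\ T^{3/5}(PW^D)^{2/5}\big\},$$

up to logarithmic factors and a factor $e^{O(D)}$. Every fixed architecture therefore has exponent $3/5$. At fixed width $W\ge14$, depth of order $\log T$ is necessary and sufficient to restore $2/3$. The lower bound uses a network whose demand touches an equal-revenue curve at $\lfloor W/7\rfloor^D$ prices. For the activation $\max(v,0)^q$, with a linear output, width at least $(q+2)(q+3)/2$ and weights up to $T$, the exponent is exactly $\frac23-\frac1{9q^D+6}$.

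## 1 Introduction

In contextual dynamic pricing, a seller sees a context, posts a price, and learns whether the customer buys. The paper *Neural Dynamic Pricing: Provable and Practical Efficiency* (NDP) reduces this task to online regression on the purchase probability. Its algorithm, DP-IGW, has regret $\tilde O(T^{2/3}R^{1/3})$ when the regression oracle has regret $R$. For a network of fixed size, $R$ can be logarithmic, which gives $\tilde O(T^{2/3})$. NDP supports this rate with a lower bound for finite classes, but its hard classes are not networks of fixed size.

> **Question**: *If the purchase probability is a network of a given architecture, what is the smallest achievable regret?*

The usual $T^{2/3}$ lower bound needs two ingredients. One is a narrow bump in demand, which three ReLU neurons can form. The other is a long range of equally profitable prices in which to hide the bump, and on that range demand must follow the hyperbola $c/p$. A finite ReLU network can touch this curve but cannot follow it. The regret turns out to depend on how often, and how closely, the network can touch it.

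Our contributions are as follows.

- For ReLU networks with logistic or linear output, we prove bounds that match in the horizon, width, input dimension and Lipschitz constant, up to logarithms and $e^{O(D)}$ (Theorem 5.4). They identify both where the DP-IGW rate is optimal and where it can be beaten.
- We construct networks with $O(W^2D)$ parameters and $\lfloor W/7\rfloor^D$ exact tangencies to an equal-revenue curve. In a deep network there are far more tangency conditions than parameters. A dilation symmetry lets us satisfy all of them.
- For fixed, sufficiently wide networks with activation $\max(v,0)^q$, linear output and weights up to $T$, we find the exponent at every depth (Theorem 5.5). It is always below $2/3$, and tends to $2/3$ with depth when $q\ge2$.
- The gain comes from modeling purchases. If a ReLU network models revenue, five neurons already force $\Omega(T^{2/3})$ regret (Proposition 5.6).

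These results cover the type of network used in NDP's experiments. They do not concern the neural tangent kernel regime of its Appendix D.

## 2 Related Works

**Contextual Dynamic Pricing with Binary Feedback.** Hiding a bump in an equal-revenue curve goes back to Kleinberg & Leighton (2003). With linear valuations and unknown noise, $\tilde O(T^{2/3})$ regret is achievable (Tullii et al., 2024; Xu & Wang, 2026). Wang & Chen (2025) obtain $T^{3/5}$ for twice-smooth noise and strongly unimodal revenue, and Fan et al. (2026) treat higher smoothness. Our demands need be neither smooth nor unimodal. Finitely many buyer types give piecewise constant demand and $\sqrt T$ regret (Cesa-Bianchi et al., 2019; Lykouris et al., 2025). For finite ReLU networks, the best earlier guarantee we know is NDP's, and we know of no lower bound in terms of the architecture.

**Contextual Bandits.** The exponent $3/5$ is familiar for Lipschitz rewards with quadratic maxima (Auer et al., 2007; Kleinberg et al., 2008). Krishnamurthy et al. (2020) extend such zooming bounds to policy classes. Our upper bound combines zooming with the per-round oracle analysis of Foster & Rakhlin (2020) and Foster & Krishnamurthy (2021).

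**Expressivity of Deep Networks.** Sawtooth compositions create exponentially many linear pieces (Telgarsky, 2016), and Yarotsky (2017) sums them to interpolate a parabola. We adapt his telescoping sum. His folding step uses the reflection symmetry of the parabola, which our curves lack, so we replace it with three overlapping waves that are periodic under dilation. For power activations we use the classical Newton–Goldschmidt iteration for reciprocals and the exact representation of polynomials by such networks (Li et al., 2020).

## 3 Preliminaries

**Problem Setting.** In round $t\le T$, the seller observes $x_t\in[0,1]^d$, posts $p_t\in[0,1]$, and observes $y_t\sim\mathrm{Ber}(f^\star(x_t,p_t))$. The function $f^\star$ lies in a known class $\mathcal F$, and

$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(\max_p pf^\star(x_t,p)-p_tf^\star(x_t,p_t)\Big).$$

The minimax regret $\mathcal R_T(\mathcal F)$ is the infimum over algorithms of the supremum over $f^\star\in\mathcal F$ and context sequences. We take $T\ge2$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

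**Assumption 3.1.** *Every $f\in\mathcal F$ takes values in $[0,1]$ and satisfies $f(x,p)-f(x,p')\le L(p-p')$ for all $x$ and $p'\le p$.*

Write $\Lambda=1+L$. The case $L=0$ is nonincreasing demand. NDP's Lipschitz assumption in the price implies Assumption 3.1.

**Network Classes.** A network $g(x,p)$ has $D$ hidden layers of width $W$, activation $v\mapsto v_+^q$ with integer $q\ge1$, and an affine output. Here $v_+=\max(v,0)$. All weights and biases lie in $[-B,B]$, and their number is

$$P=W(d+2)+(D-1)W(W+1)+W+1.$$

The link $\psi$ is either logistic, $\psi(v)=1/(1+e^{-v})$, or linear, $\psi(v)=v$. The class $\mathcal N_q$ consists of the functions $\psi\circ g$ that satisfy Assumption 3.1.

**Regression Oracle.** Before each round, an oracle supplies a predictor $\hat f_t$ with values in $[0,1]$.

**Assumption 3.2.** *Over $T$ rounds, the oracle's expected cumulative logarithmic loss exceeds that of $f^\star$ by at most $R$, where $R\ge1$.*

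## 4 Algorithm

---

**Algorithm 1** Pricing on estimated level sets

1. **Input:** an oracle and $\epsilon\in(0,1]$. Set $K=\lceil\Lambda/\epsilon\rceil$ and $\mathcal G=\{0,1/K,\dots,1\}$.
2. **for** $t=1,\dots,T$ **do**
3. Observe $x_t$. Compute $\hat r(p)=p\hat f_t(x_t,p)$ on $\mathcal G$, and its maximum $\hat\rho$.
4. Draw $j\in\{0,1,2,\dots\}$ with probability $\pi_j=\frac78\,8^{-j}$.
5. Post $p_t$ uniformly from $A_j=\{p\in\mathcal G:\hat r(p)\ge\hat\rho-4^j\epsilon\}$.
6. Observe $y_t$ and update the oracle.
7. **end for**

---

**Exploration on Level Sets.** A small set $A_j$ is explored intensively, since it receives probability $\pi_j$ whatever its size. A large set $A_j$ means that the oracle predicts nearly flat revenue. If true revenue cannot be flat, the oracle is then wrong at many prices, and its error pays for the round.

**Remark.** The algorithm evaluates the predictor $K+1$ times per round. The oracle we use for networks averages over a cover of size exponential in $P$, so our guarantees for networks are statistical.

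## 5 Theoretical Analysis

### 5.1 Regret Upper Bound

**Definition 5.1.** *Let $M\ge1$ and $\kappa\in[2,\infty]$. A class is $(M,\kappa)$-curved if the following holds for each revenue curve $r(p)=pf(x,p)$ with maximum $r^*>0$. For every $\delta>0$, the set $\{p:r(p)\ge(1-\delta)r^*\}$ is covered by $M$ intervals of length at most $4\delta^{1/\kappa}$.*

**Theorem 5.2.** *Suppose that Assumptions 3.1 and 3.2 hold and that $\mathcal F$ is $(M,\kappa)$-curved. Algorithm 1 with*

$$\epsilon=\min\big\{1,(\Lambda MR/T)^{1/(3-1/\kappa)}\big\}$$

*satisfies $\mathrm{Regret}(T)\le C\epsilon T$.*

Every class is $(1,\infty)$-curved, which recovers the DP-IGW rate. Networks satisfy a stronger condition.

**Lemma 5.3.** *Let $B\ge W+d$.*

*(i) For either link, $\mathcal N_1$ is $((W+1)^D,2)$-curved and has an oracle with $R\le CPD\log(BT)$.*

*(ii) For the linear link and fixed $q,W,D,d$, the class $\mathcal N_q$ is $(O(1),q^D+1)$-curved and has an oracle with $R=O(\log(BT))$.*

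### 5.2 Matching Lower Bounds

Define

$$\Phi_T(S,M)=\min\big\{T,\ T^{2/3}S^{1/3},\ T^{3/5}(SM)^{2/5}\big\}.$$

**Theorem 5.4.** *There are absolute constants $c,C,C_0>0$ with the following property. For either link and all $d\ge2$, $W\ge7$, $D\ge1$, $L\ge0$ and $B\ge C_0\Lambda(W+d)^2$,*

$$c\,\Phi_T\Big(\frac{\Lambda P}{D},\ \lfloor W/7\rfloor^D\Big)\ \le\ \mathcal R_T(\mathcal N_1)\ \le\ C\,\Phi_T\Big(\Lambda PD\log(BT),\ (W+1)^D\Big).$$

*The lower bound holds with i.i.d. contexts and demands that are $2\Lambda$-Lipschitz in the price.*

**Discussion on Theorem 5.4.** At fixed depth, the two sides differ by $O(\log^{2/5}(BT))$. The two nontrivial terms of $\Phi_T$ then cross at $T\approx\Lambda PW^{6D}$. Before this horizon the DP-IGW rate is optimal for networks, including its factor $P^{1/3}$. After it, the optimal exponent is $3/5$.

Now fix $W\ge14$, $d$, $L$ and $B$. If $D=o(\log T)$, the minimax regret is $T^{3/5+o(1)}$. If $D\ge\frac16\log_2T$, it is $\Omega(T^{2/3})$.

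For the exponent $3/5$ alone, width four suffices: use the proof with one tangent line, one bump and one context. This also works for leaky ReLU, whose second difference is a multiple of the same bump and for which Lemma 5.3(i) is unchanged. The architectures in NDP's experiments, with a sufficiently large constant weight bound, thus have minimax regret $\tilde\Theta(T^{3/5})$.

DP-IGW does not attain this rate under its stated schedule with a uniform base measure. Its sampling density is $\Omega(T^{-1/3})$ everywhere. On our instances every price below $1/16$ loses at least $1/16$, so its regret is $\Omega(T^{2/3})$.

**Theorem 5.5.** *Fix $q\ge2$, $D\ge1$, $W\ge(q+2)(q+3)/2$, $d\ge1$ and $L\ge0$. For the linear link and $B=T$,*

$$\mathcal R_T(\mathcal N_q)=\tilde\Theta\Big(T^{\frac23-\frac1{9q^D+6}}\Big).$$

*The lower bound holds with one context and nonincreasing, $1$-Lipschitz demands.*

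**Discussion on Theorem 5.5.** Setting $q=1$ in the formula gives $3/5$ again. With ReLU, depth multiplies the number of contacts with the equal-revenue curve, which changes the coefficient. With $q\ge2$, depth raises the order of contact, which changes the exponent. For squared ReLU, the exponents at depths one, two and three are $5/8$, $9/14$ and $17/26$. The growing weight bound is used to form narrow bumps, and it costs the oracle only a logarithm.

**Proposition 5.6.** *Consider the nonincreasing, $3$-Lipschitz demands whose revenue $pf(p)$ is a ReLU network with five hidden neurons in one layer and weights in $[-1,1]$. Their minimax regret is $\Omega(T^{2/3})$.*

This is the classical hard instance written as a network. Together with Theorem 5.4, it shows that modeling purchases instead of revenue, as NDP advocates, changes the optimal exponent.

## References

- *Neural Dynamic Pricing: Provable and Practical Efficiency.* Manuscript. (NDP)
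- Auer, Ortner, Szepesvári. Improved rates for the stochastic continuum-armed bandit problem. COLT, 2007.
- Cesa-Bianchi, Cesari, Perchet. Dynamic pricing with finitely many unknown valuations. ALT, 2019.
- Fan, Han, Lv, Xu, Zhou. Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411, 2026.
- Foster, Krishnamurthy. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. NeurIPS, 2021.
- Foster, Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- Kleinberg, Leighton. The value of knowing a demand curve. FOCS, 2003.
- Kleinberg, Slivkins, Upfal. Multi-armed bandits in metric spaces. STOC, 2008.
- Krishnamurthy, Langford, Slivkins, Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. JMLR, 2020.
- Li, Tang, Yu. Better approximations of high dimensional smooth functions by deep neural networks with rectified power units. Communications in Computational Physics, 2020.
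- Lykouris, Nietert, Okoroafor, Podimata, Zimmert. Contextual dynamic pricing with heterogeneous buyers. arXiv:2512.09513, 2025.
- Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- Tullii, Gaucher, Merlis, Perchet. Improved algorithms for contextual dynamic pricing. arXiv:2406.11316, 2024.
- Wang, Chen. Tight regret bounds in contextual pricing with semi-parametric demand learning. Preprint, 2025.
- Xu, Wang. Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609, 2026.
- Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks, 2017.

## A Proof of Theorem 5.2

Fix a round and condition on its context and predictor. Let $r$ be the true revenue curve, $r^*$ its maximum, and $\rho$ its maximum on $\mathcal G$. Assumption 3.1 gives

$$r(p')\ge r(p)-\Lambda(p-p')\qquad(p'\le p),\tag{1}$$

so $r^*\le\rho+\epsilon$. Define

$$\mathcal E=\mathbb E_{p_t}\Big(\sqrt{r(p_t)}-\sqrt{\hat r(p_t)}\Big)^2,\qquad \Gamma=\Lambda M\epsilon^{-2+1/\kappa}\ge\epsilon^{-3/2}.$$

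**Lemma A.1.** $\rho-\hat\rho\le\epsilon+C\Gamma\mathcal E$.

*Proof.* Let $\Delta=\rho-\hat\rho$, and assume $\Delta>\epsilon$. Both $r$ and $\hat r$ are then at most $\rho$ on the grid, where consequently

$$(\sqrt r-\sqrt{\hat r})^2\ge(r-\hat r)^2/(4\rho).\tag{2}$$

Let $p^\circ$ maximize $r$ on $\mathcal G$, and put

$$Z=\{p^\circ-i/K:\ i\in\mathbb Z,\ 0\le i\le\Delta/(2\epsilon)\}.$$

Since $p^\circ\ge\rho\ge\Delta$ and $K\ge1/\epsilon$, we have $Z\subseteq\mathcal G$. Moreover $|Z|\ge\Delta/(2\epsilon)$, and (1) gives $r\ge\rho-\Delta/2$ on $Z$.

For $s\in Z$, let $\theta=\rho-\hat r(s)\in[\Delta,\rho]$. Then $r(s)-\hat r(s)\ge\theta/2$. Choose $j$ with $4^{j-1}\epsilon<\theta\le4^j\epsilon$. It follows that

$$s\in A_j,\qquad \pi_j\ge\tfrac1{10}(\epsilon/\theta)^{3/2},\qquad \hat r\ge\rho-5\theta\ \text{ on }A_j.$$

Let $G=\{p\in\mathcal G:r(p)>\rho-6\theta\}$. On $G$ we have $r\ge r^*-7\theta\ge(1-7\theta/\rho)r^*$. Definition 5.1 gives

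$$|G|\le M\big(1+4K(7\theta/\rho)^{1/\kappa}\big)\le12MK(\theta/\rho)^{1/\kappa},$$

where we used $K(\theta/\rho)^{1/\kappa}\ge K\theta\ge1$.

Suppose first that $|A_j|\ge2|G|$ for some $s\in Z$. Then $\hat r-r\ge\theta$ on at least half of $A_j$. By (2),

$$\mathcal E\ge\frac{\pi_j\theta^2}{8\rho}\ge\frac{\epsilon^{3/2}\Delta}{80}\ge\frac{\Delta}{80\,\Gamma}.$$

Otherwise, every $s\in Z$ is posted with probability at least $\pi_j/(2|G|)$. Its contribution to $\mathcal E$ is at least

$$\frac{\pi_j}{2|G|}\cdot\frac{\theta^2}{16\rho}\ge\frac{c\,\epsilon^{3/2}\theta^{1/2-1/\kappa}}{MK\rho^{1-1/\kappa}}\ge\frac{c\,\epsilon^{2-1/\kappa}}{MK}.$$

Summing over $Z$ and using $K\le2\Lambda/\epsilon$ gives $\mathcal E\ge c\Delta/\Gamma$. ∎

**Proof of Theorem 5.2.** The case $\epsilon=1$ is trivial. Otherwise, the sampling rule and Cauchy–Schwarz give

$$\hat\rho-\mathbb E\hat r(p_t)\le\sum_j\pi_j4^j\epsilon=\tfrac74\epsilon,\qquad \mathbb E[\hat r(p_t)-r(p_t)]\le2\sqrt{\mathcal E}\le\epsilon+\mathcal E/\epsilon.$$

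With Lemma A.1, the regret of the round is at most $5\epsilon+C\Gamma\mathcal E$.

For $p,a,b\in[0,1]$, we have $(\sqrt{pa}-\sqrt{pb})^2\le\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))$. The conditional expected excess logarithmic loss equals this divergence. Hence the expected sum of $\mathcal E$ over all rounds is at most $R$, and

$$\mathrm{Regret}(T)\le5\epsilon T+C\Gamma R\le C\epsilon T.\qquad∎$$

## B Proof of Lemma 5.3

**Curvature.** Fix a context. On each piece created by the earlier layers, a preactivation in layer $\ell$ is a polynomial in $p$ of degree at most $q^{\ell-1}$. The output therefore has at most $\prod_{\ell=1}^D(1+Wq^{\ell-1})$ polynomial pieces, each of degree at most $q^D$. Definition 5.1 is trivial for $\delta\ge1/2$, so assume $\delta<1/2$.

For $q=1$, on each piece we have $\log r(p)=\log p+\log\psi(a+bp)$. Both links are log-concave and $(\log p)''\le-1$, so $\log r$ is $1$-strongly concave where it is finite. If $p$ and $p'$ lie in one piece and both have revenue at least $(1-\delta)r^*$, evaluation at their midpoint gives

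$$(p-p')^2/8\le-\log(1-\delta)\le2\delta.$$

Thus one interval of length $4\sqrt\delta$ suffices for each piece.

For (ii), let $\kappa=q^D+1$. On a piece, $1-r/r^*$ is nonnegative and agrees with a polynomial $Q$ of degree at most $\kappa$ satisfying $Q(0)=1$. The set where $Q\le\delta$ on that piece consists of at most $\kappa+1$ intervals. If one has length $\lambda>0$, Chebyshev's bound on the growth of a polynomial outside an interval gives $1=|Q(0)|\le\delta(4/\lambda)^\kappa$. Hence $\lambda\le4\delta^{1/\kappa}$.

**Oracle.** For $q=1$, replace the layers one at a time. Changing every parameter by at most $\xi$ changes the output by at most $\xi(D+1)(B(W+d+2))^{D+1}$. So $\mathcal N_1$ has a uniform $1/T$-cover by its own members, of logarithmic size at most $CPD\log(BT)$. In (ii), the Lipschitz constant in the parameters is $B^{O(1)}$, and the logarithmic size is $O(\log(BT))$.

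Replace each cover element $f$ by $(f+1/T)/(1+2/T)$, and predict with the Bayesian mixture under the uniform prior. Some element assigns every outcome at least $(1+2/T)^{-1}$ times its probability under $f^\star$. The excess logarithmic loss is therefore at most the logarithmic size of the cover plus $2$. ∎

## C Proof of Theorem 5.4

We begin with a standard testing argument.

**Lemma C.1.** *Let $f_0,\dots,f_N$ be demand curves with $N\ge4$ and $pf_0(p)\le\bar c$ for all $p$. Let $U_1,\dots,U_N$ be disjoint sets of prices. Suppose that for every $i\ge1$:*

- *$f_i=f_0$ outside $U_i$;*
- *$\max_ppf_i(p)\ge\bar c+\alpha$;*
- *$\mathrm{KL}(\mathrm{Ber}(f_0(p))\|\mathrm{Ber}(f_i(p)))\le\chi$ for all $p$.*

*Suppose also that $\mathcal F$ realizes every assignment of $f_1,\dots,f_N$ to some $n$ fixed contexts. If $8\chi T\le nN$, then $\mathcal R_T(\mathcal F)\ge\alpha T/2$.*

*Proof.* Assign the curves independently and uniformly, and draw contexts i.i.d. uniformly from the $n$ contexts. Fix one context $x$ and the curves at the others. Let $\mathbb P_i$ be the law of the interaction when $x$ has curve $f_i$. Disjointness and the chain rule give $\sum_{i=1}^N\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\chi T/n$.

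The event $x_t=x$ is independent of the earlier history. Pinsker's and Jensen's inequalities therefore give

$$\frac1N\sum_{i=1}^N\mathbb P_i(p_t\in U_i\mid x_t=x)\le\frac1N+\sqrt{\frac{\chi T}{2nN}}\le\frac12.$$

A price outside $U_i$ loses at least $\alpha$. Average over assignments and contexts, and sum over $t$. ∎

Next we put the equal-revenue curve in coordinates suited to each link.

| Link | $\bar c$ | $u(p)$ | $\zeta(u)$ | $\nu$ |
|---|---|---|---|---|
| logistic | $1/4$ | $4p-1$ | $-\log u$ | $0$ |
| linear | $1/8$ | $2p$ | $1/(4u)$ | $1$ |

In both cases $\zeta$ is strictly convex, and $p\,\psi(\zeta(u(p)))=\bar c$ whenever $u(p)>0$. Also, $\zeta(\lambda u)-\lambda^{-\nu}\zeta(u)$ does not depend on $u$.

Let $I_\tau$ be the piecewise linear interpolant of $\zeta$ at the knots $e^{j\tau}$, $j\in\mathbb Z$. The scaling property gives

$$(I_\tau-\zeta)(e^\tau u)=e^{-\nu\tau}(I_\tau-\zeta)(u).\tag{3}$$

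Let $V(\tau,k)$ be the space of continuous functions on $(0,\infty)$ that are affine between these knots and satisfy $F(e^{k\tau}u)=e^{-\nu k\tau}F(u)$. Write $\|F\|=\max_{[1,8]}|F|$. The next lemma shows that one ReLU layer refines the knots by a factor $m$ while preserving the symmetry.

**Lemma C.2.** *Let $0<\tau\le\log2$ and let $m\ge1$ be an integer. There are $v_1,\dots,v_{3m}\in V(\tau,3)$ with $\|v_i\|\le1$ such that every $F\in V(\tau/m,3m)$ is a linear combination of the functions $(v_i)_+$, with coefficients at most $Cm^2\|F\|$ in magnitude.*

*Proof.* Call the knots $e^{j\tau}$ coarse and the remaining knots $e^{j\tau/m}$ fine. A nonnegative basis of $V(\tau,3)$ is given by

$$H_a(e^{j\tau})=e^{-\nu j\tau}\mathbf 1\{j\equiv a\bmod3\},\qquad a=0,1,2.$$

There are $3(m-1)$ fine knots in $[1,e^{3\tau}]$. For a fine knot $t\in(e^{a\tau},e^{(a+1)\tau})$, define, with indices modulo $3$,

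$$v_t=H_a(t)H_{a+1}-H_{a+1}(t)H_a.$$

This function is negative at coarse knots with index congruent to $a$, positive at those congruent to $a+1$, and zero at the others. It vanishes at $t$. Taking positive parts commutes with positive scaling, so $(v_t)_+\in V(\tau/m,3m)$. Among the fine knots in $[1,e^{3\tau}]$, it has a kink at $t$ and at no other.

Subtract from $F$ the multiple of each $(v_t)_+$ that removes its kink at $t$. The remainder lies in $V(\tau,3)$, so it is a combination of the three functions $H_a=(H_a)_+$.

It remains to bound the coefficients. The slope changes of $F$ at these knots are at most $4m\|F\|/\tau$. The function $v_t$ rises by at least $1/64$ across a cell of length at most $8\tau$. Thus each $(v_t)_+$ has coefficient $O(m\|F\|)$, and each $H_a$ has coefficient $O(m^2\|F\|)$. ∎

**Lemma C.3.** *Let $M=m^D$. There is a ReLU network $g_0(p)$ with $m+2$ neurons in its first hidden layer, $3m+1$ in each later one, and weights $O(m^2)$, such that:*

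*(a) $p\,\psi(g_0(p))\le\bar c$ on $[0,1]$.*

*(b) All slopes of $g_0$ are at most $-1/8$, and $\psi\circ g_0$ is $1$-Lipschitz. The values of $g_0$ lie in $[-3,3]$ for the logistic link and in $[1/16,1/2]$ for the linear link.*

*(c) For every $\eta>0$, the set*

$$E_\eta=\{p:\ u(p)\in[1,2],\ \zeta(u(p))-g_0(p)\le\eta\}$$

*has measure at least $\frac16\min\{1,M\sqrt\eta\}$.*

*Proof.* Put $\tau_\ell=(\log2)/m^\ell$ and $\tau=\tau_D$. Define

$$J=I_\tau-\max(I_\tau-\zeta)\quad\text{(logistic)},\qquad J=\frac{I_\tau}{\max(I_\tau/\zeta)}\quad\text{(linear)}.$$

By (3), the maximum is attained inside every cell. Hence $J\le\zeta$, and every piece of $J$ is tangent to $\zeta$. Let $g_0$ be the maximum of the $M$ tangent lines from the cells in $[1,2]$, viewed as a function of $p$. It agrees with $J$ there and continues linearly on both sides.

Tangents lie below a convex function, which proves (a) when $u(p)>0$. If $u(p)\le0$, then $p\le\bar c$ and (a) is immediate.

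The slopes in $p$ lie in $[-4,-2]$ for the logistic link and in $[-1/2,-1/8]$ for the linear link. Evaluating the tangents at $p=0$ and $p=1$ gives the ranges in (b). For the linear link, the lower end uses $J\ge\zeta/2$, which follows from $I_\tau/\zeta\le e^\tau\le2$.

For (c), note that $\zeta''\le1$ on $[1,2]$. Within distance $\sqrt{2\eta}$ of a tangency we therefore have $\zeta-J\le\eta$. Each cell has length at least $\tau$, so it contributes length at least $\min\{\tau,\sqrt{2\eta}\}$ in the variable $u$. Sum over the $M$ cells and divide by $du/dp\le4$.

We now build the network. Let $\bar u$ be $u$ clipped to $[1,2]$. The first layer computes $(1-u)_+$ and $(u-e^{j\tau_1})_+$ for $0\le j\le m$. Affine combinations with coefficients $O(m)$ yield $I_{\tau_1}(\bar u)$, the two linear tails of $g_0$, and $F(\bar u)$ for every $F\in V(\tau_1,3)$ with $\|F\|\le1$.

Suppose that layer $\ell$ makes $V(\tau_\ell,3)$ available at $\bar u$. By Lemma C.2, $3m$ neurons in the next layer make $V(\tau_{\ell+1},3m)$ available. This space contains $V(\tau_{\ell+1},3)$, so the induction continues. By (3), it also contains $I_{\tau_{\ell+1}}-I_{\tau_\ell}$.

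One further neuron per layer carries the running sum of $I_{\tau_1}$, these differences and the tails. The sum is bounded by an absolute constant, so a constant bias keeps this neuron active. The shift or scaling that turns $I_\tau$ into $J$ is absorbed into the coefficients of the summands. The output is $g_0$. ∎

The last ingredient places an independent bump at each of many contexts. For $0<\eta\le1/16$, set

$$h=\frac{16\eta}{\Lambda},\qquad b(v)=\frac\Lambda8(h-|v|)_+=\frac\Lambda8\big[(v+h)_+-2v_++(v-h)_+\big].$$

This bump has height $2\eta$ and half-width $h\le1$.

**Lemma C.4.** *Let $m=\lfloor W/7\rfloor$. There are $n\ge cP/D$ contexts with the following property. Given any locations in $[0,1]$, one for each context, some $f\in\mathcal N_1$ equals $\psi(g_0(p)+b(p-s))$ at each context, where $s$ is its location. This $f$ is $2\Lambda$-Lipschitz in the price.*

*Proof.* Choose a feature map $\xi:[0,1]^d\to[0,1]^{k}$ as follows.

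- If $D=1$ or $d-1\ge m$, take $k=d-1$ and $\xi(x)=(x_2,\dots,x_d)$.
- Otherwise, take $k=m$ and $\xi_i(x)=(1-|mx_2-i|)_+$. These features are linear combinations of the $m$ neurons $(mx_2-j)_+$, $0\le j<m$.

For $a\le m$ and $i\le k$, pick a context with $mx_1=a$ at which $\xi$ is the $i$-th unit vector. This gives $n=mk\ge cP/D$ contexts. For locations $s_{a,i}$, add to $g_0$ the function

$$\sum_{a=1}^m b\Big(p-\sum_{i=1}^ks_{a,i}\xi_i(x)-(k+4)(mx_1-a)\Big).\tag{4}$$

Term $a$ can be nonzero only if $(k+4)(mx_1-a)\in(-k-1,2)$. This interval has length less than $k+4$. So at every $x\in[0,1]^d$, at most one term is active. At the context indexed by $(a,i)$, the sum equals $b(p-s_{a,i})$.

At every context, the slope of $g_0$ plus (4) is therefore at most $-1/8+\Lambda/8=L/8$. Since $0\le\psi'\le1$, Lemma C.3(b) gives Assumption 3.1 and the Lipschitz bound $1+\Lambda/8\le2\Lambda$.

The sum (4) uses $3m$ neurons. In the first case they lie in layer one. In the second they lie in layer two, and layer one uses $m+2$ extra neurons for $\xi$, $x_1$ and $p$. Afterwards, (4) joins the running sum of Lemma C.3. The width is at most $\max\{4m+2,\,2m+4,\,6m+1\}\le W$, and all weights are $O(\Lambda(W+d)^2)$. ∎

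**Proof of Theorem 5.4.** The upper bound follows from Lemma 5.3(i) and Theorem 5.2, using the better of $(M,\kappa)=((W+1)^D,2)$ and $(1,\infty)$.

For the lower bound, let $M=\lfloor W/7\rfloor^D$ and take $n$ from Lemma C.4. For a small absolute constant $c_1$, set

$$\eta=c_1\min\big\{1,\ (n\Lambda/T)^{1/3},\ (n\Lambda M/T)^{2/5}\big\}.$$

Choose a maximal subset $\{s_1,\dots,s_N\}$ of $E_\eta$ with pairwise distances at least $2h$. By Lemma C.3(c),

$$N\ge\frac{|E_\eta|}{4h}\ge\frac{\Lambda}{384\,\eta}\min\{1,M\sqrt\eta\}.$$

Put $f_0=\psi\circ g_0$, $f_i(p)=\psi(g_0(p)+b(p-s_i))$ and $U_i=(s_i-h,s_i+h)$. At $s_i\ge1/2$, the argument of $\psi$ exceeds $\zeta(u(s_i))$ by at least $\eta$. Thus $s_if_i(s_i)\ge\bar c+c\eta$. All the curves stay in a fixed compact subinterval of $(0,1)$ and differ from $f_0$ by at most $2\eta$, so we may take $\chi=C\eta^2$.

For small $c_1$, the bound on $N$ gives both $N\ge4$ and $8\chi T\le nN$. Lemmas C.1 and C.4 now yield

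$$\mathcal R_T(\mathcal N_1)\ge c\eta T\ge c\,\Phi_T(\Lambda P/D,M).\qquad∎$$

## D Proofs of Theorem 5.5 and Proposition 5.6

**Proof of Theorem 5.5.** Constants here may depend on the fixed parameters, and $T$ is large. Let $\kappa=q^D+1$, so that

$$1-\frac1{3-1/\kappa}=\frac23-\frac1{9q^D+6}.$$

The upper bound follows from Lemma 5.3(ii) and Theorem 5.2.

For the lower bound, put $w=1-p$ and $\bar c=\kappa^{-2}$, and define

$$f_0(p)=\bar c\,(1+w+\dots+w^{\kappa-1}).$$

Then $pf_0(p)=\bar c(1-w^\kappa)$, $\bar c\le f_0\le1/3$, and $\bar c\le-f_0'\le1/2$.

To compute $f_0$ in $D$ layers, start from $a_0=z_0=w$ and iterate

$$a_{\ell+1}=a_\ell^q,\qquad z_{\ell+1}=z_\ell(1+a_\ell+\dots+a_\ell^{q-1}).$$

Induction gives $a_\ell=w^{q^\ell}$ and $z_\ell=w+\dots+w^{q^\ell}$. Hence $f_0=\bar c(1+z_D)$.

Both updates are polynomials of total degree at most $q$ in two variables. This polynomial space has dimension $\binom{q+2}2$ and is spanned by $q$-th powers of affine forms. The forms may be taken from any nonempty open set, because a linear functional that annihilates their powers on an open set annihilates all such powers. Choose forms that are positive on the bounded range of $(a_\ell,z_\ell)$. Each update then takes one layer of $\binom{q+2}2$ neurons with constant weights.

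For the bump, use the density of a sum of $q+1$ independent uniform variables on $[0,1]$:

$$\beta(v)=\frac1{q!}\sum_{j=0}^{q+1}(-1)^j\binom{q+1}j(v-j)_+^q.$$

It is supported on $[0,q+1]$ and satisfies $0\le\beta\le1$, $|\beta'|\le1$ and $\max\beta\ge1/(q+1)$. Set

$$\eta=c_1T^{-1/(3-1/\kappa)},\qquad h=\eta/\bar c,\qquad f_i(p)=f_0(p)+\eta\,\beta\big((p-s_i)/h\big).$$

Choose $N\ge c\eta^{1/\kappa-1}$ locations $s_i$ so that the bumps have disjoint open supports in $[1-\eta^{1/\kappa},1]\subseteq[1/2,1]$.

Each bump has slope at most $\bar c$ in magnitude, so $f_i$ is nonincreasing and $1$-Lipschitz. It takes $q+2$ neurons in the first layer, with weights $O(1/h)\le T$. In each later layer, $q+1$ neurons carry it forward, by the same polynomial representation in one variable. The total width is at most $\binom{q+2}2+q+2\le W$.

At the peak of a bump, revenue is at least

$$\bar c-\bar c\eta+\frac{\eta}{2(q+1)}\ge\bar c+\frac{\eta}{6(q+1)},$$

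because $\bar c\le1/(3(q+1))$. We may take $\chi=C\eta^2$. For small $c_1$, Lemma C.1 applies with $n=1$ and gives regret at least $c\eta T$. ∎

**Proof of Proposition 5.6.** Take the base revenue $r_0(p)=\frac12p_+-\frac12(p-\frac12)_+$, which equals $1/4$ on $[1/2,1]$. For small $h$, place $N=\lfloor1/(4h)\rfloor$ bumps with disjoint open supports in this interval:

$$r_i(p)=r_0(p)+\tfrac14(h-|p-s_i|)_+.$$

Each $r_i$ uses five neurons with weights in $[-1,1]$. Let $f_i(p)=r_i(p)/p$, with $f_i(0)=1/2$. This demand is constant on $[0,1/2]$. On $[1/2,1]$, its derivative $(pr_i'-r_i)/p^2$ lies in $[-3,0]$. Apply Lemma C.1 with $n=1$, $\alpha=h/4$, $\chi=Ch^2$ and $h=cT^{-1/3}$. ∎
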